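# Lyndon words and the exact learning dynamics of identical active inference agents in the Iterated Prisoner's Dilemma

Claude

*Autonomous unpublished manuscript*

**Abstract.** Demekas, Heins and Klein found that two identical memory-one active inference agents first defect, then oscillate, and finally cooperate, at linearly related critical times. We explain these phases by solving their model for every memory length $m$. The agents plan one step ahead, act deterministically, and start from a memory of mutual cooperation. With the original payoffs and reward precision $\beta\ge\ln 2$, they play the binary Lyndon words of length dividing $m+1$ in lexicographic order, repeating each one $K$ times for an explicit $K$. They settle after exactly $(2^{m+1}-1)K$ trials, having learned the All-or-None strategy. At every precision, one formula gives the convergence time and final strategy through the iterates of the memoryless learning curve. For $\beta<\ln2$ and small learning rate $\eta$, convergence takes at least of order $\eta^{-2}\ln(1/\eta)$ trials. We also treat an information-gain term. For unequal learning rates and $\beta\ge\ln 2$, memory does not affect whether cooperation is reached, but one miscoordination rules out All-or-None once memory is long enough.

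## 1 Introduction

Repeated games are a standard setting for asking how self-interested agents come to cooperate [1]. When the agents learn, the question has two parts: which strategy they end up with, and what they do on the way. The second part is usually left to simulation, because each learner keeps changing the environment of the other.

Demekas, Heins and Klein [2] gave a tractable example using active inference (AIF). Two identical agents who remember one trial of the Iterated Prisoner's Dilemma (IPD) defect until a time $\tau_1$. They then alternate between mutual defection and mutual cooperation until a time $\tau_2$, and cooperate thereafter. An approximate calculation shows that $\tau_2$ is a fixed multiple of $\tau_1$.

Why are there three phases, and why is the ratio of the critical times independent of the parameters? We answer this by letting the agents remember $m$ trials. The three phases turn out to be the three binary necklaces of length two. At sufficient reward precision, memory $m$ gives one phase for each necklace of length $m+1$, and the ratios of critical times are sums of their periods. Behind this is a counting identity that holds for any deterministic learning rule run separately at each remembered history, provided the agents are identical and cooperate infinitely often without memory.

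### 1.1 Iterated Prisoner's Dilemma

In each trial both players cooperate (C) or defect (D). As in [2], the first player's rewards for CC, CD, DC and DD are $3,1,4,2$, and the game is symmetric. We write $1$ for CC and $0$ for DD, and call CD and DC *mismatches*.

The All-or-None strategy $\mathrm{AON}_m$ cooperates exactly when the last $m$ trials contain no mismatch [3]. For $m=1$ it is Pavlov [4]. Longer memory matters strategically. Defecting against $\mathrm{AON}_m$ gains one unit now and loses one unit in each of the next $m$ trials. With discount factor $\delta<1$, this is deterred when $\delta+\dots+\delta^m\ge1$, which requires $m\ge2$.

The closest results on learning concern memory zero or one. Hansen, Misra and Pai [5] and Douglas, Provost and Sundararajan [6] show how synchronised deterministic bandit learners come to cooperate without memory. Bertrand et al. [7] prove that suitably initialised memory-one Q-learners in self-play pass through the same three phases and learn Pavlov. Liu, Xu and Zhao [8] study the long-run frequency of cooperation between memory-one Q-learners. We know of no earlier exact solution of these learning dynamics for arbitrary memory.

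### 1.2 Active inference

An AIF agent selects the action with the smallest expected free energy (EFE) under a learned transition model. Recent AIF studies of the IPD add empathy [9] or inference about intentions [10]. We keep the architecture of [2] and enlarge its state space.

A state $s$ lists the last $m\ge1$ outcomes, oldest first, and is observed exactly. The log preference for a state is $\beta>0$ times the reward of its newest outcome, up to a constant. Each state and action $u$ has two possible successors, one for each move of the opponent. Both start with Dirichlet count $1/2$, and the one that occurs gains the learning rate $\eta>0$.

Let $b$ be the sum of these two counts, and let $p$ be the predicted probability that the opponent cooperates. Up to a constant, the negative one-step EFE, or *value*, of $u$ is

$$
H(p)+\beta\big(p\,r_{u\mathrm C}+(1-p)\,r_{u\mathrm D}-2\big)+\frac{\nu}{2b}, \tag{1}
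$$

where $r$ denotes reward and $H$ is binary entropy in nats. The last term is optional and has weight $\nu\ge0$. It is the usual approximation to parameter information gain [11], applied to the two counts $b_1,b_2$:

$$
\sum_{i=1}^2\frac{b_i}{b}\cdot\frac12\Big(\frac1{b_i}-\frac1b\Big)=\frac1{2b}.
$$

The model of [2] is the case $m=1$, $\nu=0$. Agents choose the action of larger value, with ties going to C. Unless we say otherwise, the initial state is $1^m$.

## 2 Learning Dynamics

Put $n=m+1$. A trial with state $s$ and outcome $a$ *plays the pattern* $sa$, a word of length $n$. The *convergence time* $\tau$ is the number of trials after which the state is $1^m$ and remains so forever. The *final strategy* is the action an agent would choose at each state if learning were frozen at time $\tau$.

**Lemma 1.** *For any pair of learning rates there is a sequence of outcomes $w_1w_2\cdots$, independent of $m$, such that the $j$th visit to any state produces $w_j$. For identical agents it contains only $0$s and $1$s.*

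*Proof.* The counts at a state depend only on the outcomes of earlier visits to it. The priors and the rule (1) are the same at every state, so the first claim follows by induction on $j$. Identical agents who have seen no mismatch hold equal counts and therefore act alike again. ∎

We call $w$ the *script*. It is what the agents would play with no memory. For a binary script, let $g(k)$ be the number of $0$s before its $k$th $1$, with $g(0)=0$.

Until Section 3.2 the agents are identical. Set $h(x)=H(x)+\nu x$ and $h_*=h(1/2)=\ln2+\nu/2$. After an action has been taken $t/\eta$ times at a state, its value there is

$$
V_{\mathrm D}(t)=h(x)+2\beta x
\quad\text{or}\quad
V_{\mathrm C}(t)=h(x)+\beta(1-2x),
\qquad x=\frac1{2+2t}. \tag{2}
$$

The function $V_{\mathrm D}$ decreases strictly from $h_*+\beta$ to $0$. After $i$ zeros and $j$ ones, the script continues with $1$ exactly when $V_{\mathrm D}(\eta i)\le V_{\mathrm C}(\eta j)$. Hence $g(k)$ is the least $i$ with $V_{\mathrm D}(\eta i)\le\min_{j<k}V_{\mathrm C}(\eta j)$.

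Since $V_{\mathrm C}$ is positive and concave in $x$, its minimum on $[0,t]$ is $\min\{h_*,V_{\mathrm C}(t)\}$. For $k\ge1$ we obtain

$$
g(k)=\left\lceil\frac{\gamma(\eta(k-1))}{\eta}\right\rceil,
\qquad
\gamma(t)=V_{\mathrm D}^{-1}\big(\min\{h_*,V_{\mathrm C}(t)\}\big). \tag{3}
$$

The function $\gamma$ is continuous and nondecreasing. It is bounded because $V_{\mathrm C}\ge\min\{h_*,\beta\}$. We write

$$
\rho=\gamma(0),\qquad K=g(1)=\lceil\rho/\eta\rceil\ge1 .
$$

### 2.1 The analytic pattern counts

Memory acts on the learning curve $g$ by iteration. Let $g^{\circ z}$ denote its $z$-fold composition, with $g^{\circ0}(k)=k$. Proofs of the following results are in the Appendix.

**Theorem 1.** *Take any binary script with infinitely many $1$s, and start at $1^m$. For $k\ge 1$, let $T_k$ be the trial at which the pattern $1^n$ is played for the $k$th time. In the first $T_k$ trials, each binary pattern with $z$ zeros is played exactly $g^{\circ z}(k)$ times. In particular,*

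$$
T_k=\sum_{z=0}^{n}\binom nz g^{\circ z}(k). \tag{4}
$$

For our agents the script has finitely many zeros. Let $N$ be their number, let $M$ be the number of ones before the last zero, and put $N_z=g^{\circ(z-1)}(N)$ for $z\ge1$.

**Corollary 1.** *Identical agents started at $1^m$ converge to cooperation for all $\beta,\eta>0$, $\nu\ge0$ and $m\ge1$, with*

$$
\tau=M+\sum_{z=1}^{n}\binom nz N_z\;\ge\;(2^{m+1}-1)K. \tag{5}
$$

*Their final strategy cooperates at $1^m$ and defects at every state containing a mismatch. At a binary state with $z\ge1$ zeros, it cooperates if and only if $g(N_z+1)=g(N_z)$.*

The agents keep separate beliefs for every ordering of the past, yet their final strategy ignores that ordering.

Theorem 1 also applies outside AIF. Suppose both agents run a separate copy of one deterministic bandit rule at each state, and that its memoryless self-play has $g(k)=A\ln k+O(1)$ with $A>0$. There are $\binom m{z-1}$ patterns that end in $0$ and have $z$ zeros. For fixed $m$, the number of mutual defections by time $T_k$ is therefore

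$$
A\Big(\ln k+m\ln\ln k+\tbinom m2\ln\ln\ln k+\cdots\Big)+O(1),
$$

where the sum has $m+1$ terms.

### 2.2 The sequence of phases

A *necklace* is a binary word of length $n$ that is lexicographically least among its rotations. List the necklaces as $\lambda_1<\dots<\lambda_J$, and let $\ell_j$ be the shortest word of which $\lambda_j$ is a power. The $\ell_j$ are the Lyndon words of length dividing $n$, in lexicographic order.

**Theorem 2.** *Take a binary script with infinitely many $1$s and $K=g(1)\ge1$, and start at $1^m$. The play begins with*

$$
\ell_1^K\,\ell_2^K\cdots\ell_J^K \tag{6}
$$

*if and only if $g(K)=K$. In that case these $2^nK$ trials play every binary pattern exactly $K$ times.*

For $K=1$, this is the classical coincidence between Martin's greedy de Bruijn sequence [12] and the necklace construction of Fredricksen and Maiorana [13]. Sawada, Williams and Wong [14] extended that coincidence to other sets of words. For general $K$, the word (6) is a multi de Bruijn sequence in the sense of Tesler [15]. We give a direct proof for all $K$.

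**Corollary 2.** *Let the agents be identical, with $\beta\ge h_*$ and any $\eta>0$. From $1^m$ they play (6) and then cooperate forever. For $j<J$, the $j$th phase ends at*

$$
\tau_j=K\big(|\ell_1|+\dots+|\ell_j|\big),
$$

*the convergence time is $\tau=(2^{m+1}-1)K$, and the final strategy is $\mathrm{AON}_m$. Any other binary initial state gives the same final strategy and adds at most $m$ to $\tau$.*

| $m$ | Repeating unit of each phase | Critical times divided by $\tau_1$ |
|---|---|---|
| 1 | 0, 01, 1 | 1, 3 |
| 2 | 0, 001, 011, 1 | 1, 4, 7 |
| 3 | 0, 0001, 0011, 01, 0111, 1 | 1, 5, 9, 11, 15 |
| 4 | 0, 00001, 00011, 00101, 00111, 01011, 01111, 1 | 1, 6, 11, 16, 21, 26, 31 |

**Table 1: Phases of learning for short memories.**

For $\beta=1$ and $\nu=0$ we have $\rho\approx2.517$, so $\eta=0.3$ gives $K=9$.

The first row of Table 1 confirms the linear relation found in [2], with constant $3$ in place of the printed $3/2$. The value $3$ also follows from the derivation in [2], by equating its two substitutions $1/(2+2\eta\tau_1)$ and $1/(2+\eta(\tau_2-\tau_1))$.

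## 3 Generalising the model

Corollary 2 assumes sufficient precision and equal learning rates. We now relax each assumption in turn.

### 3.1 Low precision and information gain

When $\beta<h_*$, repeated success eventually makes cooperation less attractive, because its outcome loses entropy. Slow learners then relapse into defection. The sequence of phases, the final strategy and the $1/\eta$ time scale break down at three different precisions.

Let $\xi\in(0,1/2)$ solve $h(\xi)=h_*/2$, and define

$$
\beta_1=2\big(h_*-h(1/4)\big),\qquad
\beta_2=\frac{h_*}{2(1-2\xi)},\qquad
\beta_3=h_* .
$$

These satisfy $\beta_1<\beta_2<\beta_3$. For $\beta<\beta_3$, put $\sigma=V_{\mathrm D}^{-1}(\beta)$.

**Theorem 3.** *Consider identical agents started at $1^m$, with $\nu\ge0$ and $0<\beta<\beta_3$ fixed.*

*(a) If $\beta\ge\beta_1$, the play begins with (6) for all $\eta$ and $m$. If $\beta<\beta_1$ and $\eta$ is sufficiently small, it does so for no $m$.*

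*(b) If $\beta>\beta_2$ and $\eta$ is sufficiently small, the final strategy is $\mathrm{AON}_m$ for every $m$. For all but countably many $\beta<\beta_2$, there is a set of values of $1/\eta$ of positive asymptotic density on which it is $\mathrm{AON}_m$ for no $m$. On that set, memory-one agents learn Grim, which cooperates only after CC.*

*(c) Let $\theta=\sigma/\eta-\lceil\sigma/\eta\rceil+1\in(0,1]$. For fixed $m$, as $\eta\to0$,*

$$
\tau\sim\frac{\ln\big(1/(\theta\eta)\big)}{2\,|V_{\mathrm D}'(\sigma)|\,\theta\,\eta^2}.
$$

*(d) If the memory grows first, then*

$$
\lim_{\eta\to0}\;\lim_{m\to\infty}\frac{\eta\,\tau}{2^{m+1}}=\max\{\rho,1\}.
$$

| | $\beta_1$ | $\beta_2$ | $\beta_3$ |
|---|---|---|---|
| $\nu=0$ | $\frac12\ln\frac{27}{16}\approx0.262$ | $0.444$ | $\ln2\approx0.693$ |
| $\nu=1$ | $0.762$ | $0.874$ | $1.193$ |

**Table 2: Precision thresholds without and with information gain, to three decimals.**

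Demekas et al. asked how parameter information gain would change their dynamics. For identical agents and the term in (1), Theorem 3 gives the answer. At their precision $\beta=1$, switching from $\nu=0$ to $\nu=1$ preserves the sequence of phases and, for small $\eta$, the final strategy. However, it raises the convergence time from order $1/\eta$ to at least order $\eta^{-2}\ln(1/\eta)$.

### 3.2 Different learning rates

Now let the agents share $\beta$, $\nu$ and $m$ but have learning rates $\eta_1,\eta_2$. The simulations in [2] show cooperation on a pattern of "tendrils" in the $(\eta_1,\eta_2)$ plane. At sufficient precision this set is the same for every memory, although the strategy learned on it is not.

**Theorem 4.** *Let $\beta\ge h_*$ and start at $1^m$.*

*(a) Either the script contains no CC, or every letter after its first CC is CC. In the first case the agents never cooperate simultaneously, for any $m$. In the second they converge to cooperation for every $m$.*

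*In the second case, suppose the script begins with exactly $K$ zeros, and has $d$ zeros and $c$ mismatches before its first CC. Put $L=d+c$.*

*(b) If $2^mc<K$, both agents learn $\mathrm{AON}_m$, and*

$$
\tau=(2^{m+1}-1)L+m2^mc .
$$

*(c) If $2^mc\ge4L$, neither agent learns $\mathrm{AON}_m$. There is a state containing a mismatch at which both final strategies cooperate.*

So a cooperating pair that miscoordinates even once must, given long enough memory, forgive some mismatch that it still remembers.

The two bounds can nearly meet. Take $\beta=1$, $\nu=0$, $\eta_1=\rho/(K-\frac14)$ and $\eta_2=\rho/(K+\frac14)$, for a large integer $K$. Then $c=1$ and $L=K+8$ (Section A.6). All-or-None is learned for $m<\log_2K$ and fails for $m\ge\log_2(K+8)+2$.

## 4 Conclusion

Defection, oscillation and cooperation form the shortest instance of an enumeration of necklaces. For identical deterministic agents, the memoryless learning curve determines the convergence time and final strategy at every memory length. At sufficient precision, longer memory produces a strategy that deters deviation by patient players, although the agents look only one step ahead. Each additional remembered trial then roughly doubles the time needed to learn it.

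We have not treated stochastic action selection or longer planning horizons. We also do not know how the convergence time grows with $m$ in the regime of Theorem 4(c). In particular, it is open whether a slight difference in learning rates can remove the exponential cost of memory.

## A Supplementary Information

We write $[P]$ for the indicator of a statement $P$, and $x_+=\max\{x,0\}$. The patterns leaving a state $s$ are the words $sa$, and those entering it are the words $as$. A trial that returns directly to its own state counts as both a departure and an arrival.

### A.1 A balance lemma

The following is the last-exit argument for Euler tours [16], also standard for rotor-router walks [17]. It lets us verify a proposed set of pattern counts without following the play.

**Lemma A.1.** *Let the play start at $s_0$. Allot to each state $s$ the first $v(s)\ge0$ letters of the script, and let $e(sa)$ count the letter $a$ among them. Suppose that:*

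*(i) $\sum_a e(as)+[s=s_0]=v(s)+[s=1^m]$ for every $s$;*

*(ii) from every $s\ne1^m$ with $v(s)>0$, repeatedly appending the last allotted letter of the current state leads to $1^m$.*

*Then the first $\sum_s v(s)$ trials play each pattern $y$ exactly $e(y)$ times and end at $1^m$.*

*Proof.* Stop the play when the current state first has no allotted letter left. Let $e'\le e$ and $v'\le v$ be the pattern and departure counts at that time. At the stopping state $s$,

$$
\sum_ae'(as)+[s=s_0]=v(s)+1,
$$

so (i) forces $s=1^m$. Hence $e',v'$ also satisfy (i), and for every state

$$
v(s)-v'(s)=\sum_a\big(e(as)-e'(as)\big).
$$

Suppose some state has an unused letter. Then its last allotted letter is unused, and the identity shows that the corresponding successor has an unused letter too. By (ii), so does $1^m$. This contradicts the stopping rule. ∎

### A.2 Full derivation of the pattern counts

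*Proof of Theorem 1.* For a binary pattern $y$ with $z$ zeros, set $e(y)=g^{\circ z}(k)$. Every binary state $s$ then satisfies

$$
e(s0)=g\big(e(s1)\big),\qquad e(0s)=e(s0),\qquad e(1s)=e(s1).
$$

Put $v(s)=e(s0)+e(s1)$, and allot nothing to other states. The first identity says that $e(s0)$ and $e(s1)$ are the letter counts of the script up to its $e(s1)$th one. The other two give (i).

Every nonempty allotment ends in $1$, and its successor has a nonempty allotment by (i). This gives (ii), so Lemma A.1 applies. The last letter allotted to $1^m$ plays $1^n$ for the $k$th time and returns to $1^m$, where the play stops. The stopping time is therefore $T_k$. ∎

*Proof of Corollary 1.* Trial $T_{M+1}$ is the first departure from $1^m$ after that state has produced its last zero. Hence $\tau=T_{M+1}-1$. Since $g(M+1)=N$ and $N_z\ge g(1)=K$, equation (4) gives (5).

A binary state with $z\ge1$ zeros has used the script up to its $N_z$th one. Its next letter is $1$ exactly when $g(N_z+1)=g(N_z)$. A state containing a mismatch is never visited, so its next letter is $w_1=0$. ∎

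### A.3 Full derivation of the phases

Say that a binary pattern has *rank* $j$ if it is a rotation of $\lambda_j$. Changing a $1$ to a $0$ lowers every rotation, so it lowers the rank.

For $j<J$, the necklace $\lambda_j$ begins with $0$. Split it at its last zero:

$$
\lambda_j=q_j\,0\,1^{m-|q_j|}.
$$

Let $q_0$ be empty. We use the standard fact that $q_j$ is a prefix of $\lambda_{j+1}$.

To check this fact, raise the last zero of $\lambda_j$ to obtain $\mu=q_j1^{n-|q_j|}$. If $q_j$ is empty, then $\mu=1^n$ is a necklace. Otherwise $\mu$ begins with $0$, and rotations starting after $q_j$ begin with $1$. A nontrivial rotation starting within $q_j$ was at least $\lambda_j$ before the change. It gains more as a binary integer, because the raised digit is more significant in it. So $\mu$ is again a necklace. Thus $\lambda_j<\lambda_{j+1}\le\mu$, and $\lambda_{j+1}$ begins with $q_j$.

Write $q[i]$ for the length-$i$ prefix of a word $q$. The *stem* of $q$ is the list of patterns $1^{n-i}q[i]$ for $1\le i\le|q|$. These are the patterns played when $q$ is spelled from $1^m$.

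*Proof of Theorem 2.* Assume $g(K)=K$, so that the script begins with $0^K1^K$. We prove the following for $0\le j<J$.

> The play begins with $\ell_1^K\cdots\ell_j^Kq_j$. After this word the state is $1^{m-|q_j|}q_j$. The patterns played so far are those of rank at most $j$, each $K$ times, together with the stem of $q_j$.

The case $j=0$ is trivial. Assume the claim for $j-1$, and consider a *reference walk* that starts at $1^m$ and spells $\ell_j^Kq_j$.

This word is a prefix of $\ell_j^\infty$. Its length is at least $n$, because the last zero of $\lambda_j$ lies in its last copy of $\ell_j$. It therefore begins with $\lambda_j$, and hence with $q_{j-1}$. Its patterns fall into two groups.

- The first $|q_j|$ form the stem of $q_j$. They are distinct, since they have different numbers of leading ones. The $i$th is a rotation of $\lambda_j[i]1^{n-i}$, which comes from $\lambda_j$ by raising at least one zero. Their ranks exceed $j$.
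- The remaining $K|\ell_j|$ are successive windows of the periodic word $1^{m-|q_j|}\ell_j^\infty$. They run $K$ times through the distinct rotations of $\lambda_j$ and end at the state $1^{m-|q_j|}q_j$.

After $|q_{j-1}|$ steps, the reference walk is at the state given by the induction hypothesis. The actual counts then equal the reference counts plus $K$ on each pattern of rank below $j$. We show that the actual play follows the rest of the reference walk, which preserves this relation.

Let $sa$ be the next reference pattern. It has rank at least $j$ and occurs at most $K$ times in the whole reference walk. So far it has therefore been played fewer than $K$ times. If $a=0$, the script at $s$ gives $0$, as required.

If $a=1$, then $s0$ has rank below $j$. This is immediate when $s1$ has rank $j$. When $s1$ is the $i$th stem pattern, $s0$ is a rotation of $\lambda_j[i-1]\,0\,1^{n-i}$, which is smaller than $\lambda_j$. Thus $s0$ has been played exactly $K$ times and $s1$ fewer than $K$ times. The script gives $1$, completing the induction.

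For $j=J-1$ we have $\lambda_j=01^m$, and $q_j$ is empty. The state is then $1^m$, every pattern except $1^n$ has been played $K$ times, and $1^n$ has not been played. The next $K$ outcomes are $1^K=\ell_J^K$.

Conversely, we have shown that the word (6), spelled from $1^m$, contains each pattern $K$ times. If it is played, the first $2K$ letters of the script contain exactly $K$ zeros. Hence $g(K)=K$. ∎

*Proof of Corollary 2.* If $\beta\ge h_*$, then $V_{\mathrm C}\ge h_*$, and (3) gives the script $0^K1^\infty$. Theorem 2 and Corollary 1 apply with $M=0$ and $N_z=K$.

For another binary start $s_0$, consider the path from $s_0$ to $1^m$ obtained by appending ones. It has at most $m$ steps and repeats no state. Allot $K$ letters to $1^m$, $2K+1$ to every other state on the path, and $2K$ to the remaining binary states. Both conditions of Lemma A.1 hold. After these trials every binary state has used all its zeros, which proves the last assertion. ∎

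### A.4 Full derivation of the thresholds

Strict concavity of $h$ gives $\xi<1/4$, so $\beta_2<\beta_3$. It also puts $h(1/4)$ above the chord from $\xi$ to $1/2$, which gives $\beta_1<\beta_2$.

Assume $\beta<h_*$. By concavity in $x$, we have $V_{\mathrm C}(t)>\beta$ for all $t$, and the limit as $t\to\infty$ is $\beta$. So $\gamma(t)$ tends to $\sigma$ from below, and $N=\lceil\sigma/\eta\rceil$. We also use the identity

$$
V_{\mathrm D}(t)-V_{\mathrm C}(t)=\beta(4x-1), \tag{A.1}
$$

whose right side has the sign of $1-t$.

*Proof of Theorem 3(a).* Since $V_{\mathrm D}(1)=h(1/4)+\beta/2$, we have $\rho\ge1$ exactly when $\beta\ge\beta_1$. In that case (A.1) gives $V_{\mathrm C}(\rho)\ge h_*$, so $\gamma=\rho$ on $[0,\rho]$. As $\eta(K-1)<\rho$, it follows that $g(K)=K$.

If $\beta<\beta_1$, then $\gamma(\rho)>\rho$. As $\eta\to0$, we have $\eta g(K)\to\gamma(\rho)$ and $\eta K\to\rho$, so eventually $g(K)>K$. Theorem 2 gives both conclusions.

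*Proof of (b).* Put $x_\sigma=1/(2+2\sigma)$. The equation $V_{\mathrm D}(\sigma)=\beta$ gives

$$
\beta=\frac{h(x_\sigma)}{1-2x_\sigma},\qquad V_{\mathrm C}(\sigma)=2h(x_\sigma).
$$

The first expression increases strictly with $x_\sigma$. Hence $V_{\mathrm C}(\sigma)-h_*$ has the sign of $\beta-\beta_2$.

If $\beta>\beta_2$, then $V_{\mathrm C}(\eta N)>h_*$ for small $\eta$. Thus $g(k)=K$ for $1\le k\le N+1$, and Corollary 1 gives $\mathrm{AON}_m$.

If $\beta<\beta_2$, then $\gamma=V_{\mathrm D}^{-1}\circ V_{\mathrm C}$ near $\sigma$. As a concave function of $x$, $V_{\mathrm C}$ has positive slope at $x_\sigma$, because it is larger at $1/2$. Therefore $\gamma'(\sigma)>0$. Write $\phi=N-\sigma/\eta\in[0,1)$ and $X=\gamma(\sigma)/\eta+\gamma'(\sigma)\phi$. Taylor expansion in (3) gives

$$
g(N+1)=\lceil X+O(\eta)\rceil,\qquad
g(N)=\lceil X-\gamma'(\sigma)+O(\eta)\rceil .
$$

Suppose $\sigma/\gamma(\sigma)$ is irrational. A line of irrational slope is equidistributed on the torus, so $(\sigma/\eta,\gamma(\sigma)/\eta)$ is equidistributed modulo $1$ as the real parameter $1/\eta$ grows. Since $\phi$ is a piecewise continuous function of the first coordinate, $X$ is equidistributed modulo $1$. Hence $g(N+1)>g(N)$ on a set of density $\min\{1,\gamma'(\sigma)\}>0$. On this set, Corollary 1 prescribes defection at every binary state with one zero. For $m=1$ the strategy is Grim.

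It remains to bound the exceptional set of $\beta$. By the implicit function theorem, $\sigma/\gamma(\sigma)$ is real analytic on $(0,\beta_2)$. It suffices to show that it is not constant, since it then takes rational values only countably often.

Suppose it equals a constant $\kappa>0$, and let $\beta\to0$. Then $x_\sigma\to0$, and

$$
\tilde x:=\frac1{2+2\gamma(\sigma)}=\kappa x_\sigma+O(x_\sigma^2),
\qquad
h(\tilde x)+2\beta\tilde x=2h(x_\sigma).
$$

Insert $h(x)=x\ln(1/x)+(1+\nu)x+O(x^2)$ and divide by $x_\sigma$. This yields

$$
(\kappa-2)\big(\ln(1/x_\sigma)+1+\nu\big)-\kappa\ln\kappa\to0 .
$$

The left side diverges if $\kappa\ne2$ and equals $-2\ln2$ if $\kappa=2$, a contradiction.

*Proof of (c).* We have $\eta(N-1)=\sigma-\theta\eta$. Define

$$
\varepsilon=V_{\mathrm D}(\sigma-\theta\eta)-\beta\sim|V_{\mathrm D}'(\sigma)|\,\theta\eta ,
$$

and take $\eta$ small enough that $\beta+\varepsilon<h_*$. The number $M$ counts those $k\ge1$ with $g(k)\le N-1$. By (3), it therefore counts those $j\ge0$ with $V_{\mathrm C}(\eta j)\ge\beta+\varepsilon$.

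By concavity, this inequality is equivalent to $1/(2+2\eta j)\ge x_\varepsilon$, where $x_\varepsilon$ is the unique root in $(0,1/2)$ of $h(x)-2\beta x=\varepsilon$. As $\varepsilon\to0$, this root tends to zero and $x_\varepsilon\ln(1/x_\varepsilon)\sim\varepsilon$. Consequently

$$
M\sim\frac1{2\eta x_\varepsilon}\sim\frac{\ln(1/\varepsilon)}{2\eta\varepsilon}.
$$

The other terms in (5) total at most $2^nN=O(1/\eta)$, which is negligible in comparison.

*Proof of (d).* Since $g$ is nondecreasing and $g(N)\le N$, the integers $N_z$ are nonincreasing. They stabilise at a fixed point $K_*\in[K,N]$ of $g$. By (5), $\tau/2^n\to K_*$ as $m\to\infty$.

As $\eta\to0$, the numbers $\eta K_*$ stay bounded, and (3) shows that each limit point is a fixed point of $\gamma$. The equation $\gamma(t)=t$ means

$$
\max\{V_{\mathrm D}(t)-h_*,\;V_{\mathrm D}(t)-V_{\mathrm C}(t)\}=0 .
$$

The two entries have the signs of $\rho-t$ and $1-t$. The only solution is $t=\max\{\rho,1\}$. ∎

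### A.5 Full derivation for different learning rates

*Proof of Theorem 4(a).* Consider either agent just before the first CC of the script. All its earlier attempts at cooperation were met by defection, so its prediction under C is $p_0=1/(2b)\le1/2$. The value of C is $h(p_0)+\beta(2p_0-1)\le h_*$.

Further CC outcomes increase $p$ and keep $(1-p)b$ fixed, so $1/b$ is affine in $p$. The value of C is therefore concave on $[p_0,1]$, with limit $\beta\ge h_*$ at $p=1$. It never falls below its value at $p_0$, while the value of D is unchanged. By induction the script continues with CC forever.

Each of the $4^m$ states then produces only finitely many other outcomes, so the play converges to cooperation. If the script has no CC, Lemma 1 shows that the play has none.

*Proof of (b).* Let $c_a$ count the mismatch $a$ in the script. Make the following allotments, and allot nothing to other states.

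- Set $v(1^m)=L$.
- For a binary state $s$ ending in exactly $j<m$ ones, set
$$v(s)=2L-2^{j+1}c+2^mc\,[s=0^{m-j}1^j].$$
- For a mismatch $a$, an integer $0\le i<m$ and a binary word $s'$ of length $m-1-i$, set $v(s'a0^i)=2^{i+1}c_a$.

Since $2^mc<K\le L$, states of the second kind have $v>L$ and states of the third kind have $v<K$. Thus every binary state produces $d$ zeros, $c_a$ copies of each mismatch $a$, and $v-L$ ones. States of the third kind produce only zeros.

We check (i) in each case.

- A state of the third kind receives $2^ic_a$ from each of two predecessors.
- A binary state ending in $0$ receives $2d=2L-2c$ from its binary predecessors. The state $0^m$ also receives $2^mc$ from the states $a0^{m-1}$.
- A binary state with $1\le j<m$ final ones receives $L-2^jc$ from each binary predecessor. It receives an extra $2^mc$ exactly when it is $0^{m-j}1^j$.
- The state $1^m$ receives $L$ from $01^{m-1}$. States with no allotment receive nothing.

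Last letters lead from states of the third kind to $0^m$, and from binary states to $1^m$. So (ii) holds as well.

After the trials given by Lemma A.1, every binary state has next letter $1$, and every other state has next letter $0$. This is $\mathrm{AON}_m$. The last of these trials enters $1^m$ from another state, because $e(1^n)=0$. Hence $\tau=\sum_sv(s)$.

There are $2^{m-1-j}$ binary states with exactly $j<m$ final ones, so binary states contribute $(2^{m+1}-1)L$ in total. States of the third kind contribute $m2^mc$.

*Proof of (c).* By (a), a state that has produced CC prescribes cooperation to both agents thereafter. Suppose, for a contradiction, that no state containing a mismatch ever produces CC. Let $e,v$ be the actual counts up to time $\tau$. Arrivals equal departures at each state, and

$$
e(s0)\le d,\qquad e(s1)=(v(s)-L)_+ .
$$

None of the $m$ trials after a mismatch is CC. Hence the only binary state that can be entered from a nonbinary state is $0^m$. It follows that $v(0^m)\le4d$, and that $v(s)\le2d$ for every other binary state ending in $0$.

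Call the states $0^{m-j}1^j$ *special*. Both binary predecessors of a nonspecial binary state ending in $1$ are nonspecial. Induction on $j$ therefore gives

$$
e(s1)\le(L-2^{j+1}c)_+
$$

for every nonspecial binary state with exactly $j$ final ones.

Let $f_j$ be the number of ones produced by $0^{m-j}1^j$. Then $f_0\le(4d-L)_+<3L$. For $1\le j<m$, this state has one special and one nonspecial binary predecessor, so

$$
f_j\le\big(f_{j-1}+(L-2^jc)_+-L\big)_+=\big(f_{j-1}-\min\{L,2^jc\}\big)_+ .
$$

The hypothesis $2^{m-2}c\ge L>c$ implies $m\ge3$. The steps $j=m-2$ and $j=m-1$ each subtract $L$, giving $f_{m-1}<L$.

However, the play leaves $1^m$ for another state exactly $L$ times, and it can return only from $01^{m-1}$. Thus $f_{m-1}=L$, a contradiction. ∎

### A.6 The example with one mismatch

Let $\beta=1$, $\nu=0$, $\rho/\eta_1=K-\frac14$ and $\rho/\eta_2=K+\frac14$. The script begins with $K$ zeros, after which the first agent cooperates alone. Suppose only zeros have followed, and let $i$ be the total number of zeros so far.

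For the first agent, C now has value $\ln2-\eta_1+O(\eta_1^2)$. It cooperates when

$$
i\ge K-\tfrac14+\frac1{|V_{\mathrm D}'(\rho)|}+O(1/K).
$$

For the second agent, C still has value $\ln2$. It cooperates when its prediction under D, namely $(\frac12+\eta_2)/(1+\eta_2(i+1))$, is at most $1/(2+2\rho)$. This is equivalent to

$$
i\ge K+\tfrac14+1+2\rho .
$$

The root of $H(x)+2x=\ln2$ in $(0,1/2)$ lies between $0.142$ and $0.143$. It gives $1/|V_{\mathrm D}'(\rho)|\in(6.4,6.6)$ and $1+2\rho\in(5.9,6.1)$. For large $K$, both thresholds therefore lie strictly between $K+6$ and $K+7$. The script is $0^K\,(\mathrm{CD})\,0^7\,1^\infty$, so $c=1$ and $L=K+8$.
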